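# Universal Mechanisms for Context-Aware Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-aware local differential privacy (LDP) gives each ordered pair of symbols its own privacy budget, recorded in a matrix $E$. On a binary domain, one scheme is known to be optimal for every utility that obeys the data processing inequality. We determine what survives on $k$-ary domains. We first classify the matrices that admit such a scheme, and show that a stopped random walk is optimal for all of them. For the other matrices, we ask for the least $D$ such that one $E$-LDP scheme yields every $(E/D)$-LDP scheme exactly by post-processing. For every symmetric $E$, this price of universality is $\sqrt{V(E)}$ up to a factor polylogarithmic in $k$, where $V(E)$ is the effective size of the crowd in which $E$ hides a user. The scheme sends $O(\log k)$ bits. The bounds match up to constants for planar geo-indistinguishability and, at high privacy, for block-structured LDP and all matrices with bounded symmetric entries. Under asymmetry, the price is $\Theta(\sqrt s)$ for high-low LDP with $s$ sensitive symbols, but it can be exponential in $k$.

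## 1 Introduction

Under local differential privacy, users randomize their data before releasing it. Acharya, Bonawitz, Kairouz, Ramage and Sun [1] introduced a context-aware version, in which a matrix $E$ specifies how well each symbol must be hidden from each other symbol. For two symbols, they found a scheme that is best for all purposes at once, with the responses of Warner [20] and Mangat [16] as special cases. For larger domains, they left open whether optimal schemes have a simple description, and solved distribution estimation for two families of matrices.

This work takes up the general question. A collector usually has to choose the scheme before knowing which analyses will be run, and every further report spends more privacy. One would therefore like a single report from which the output of any other private scheme can be generated later. We determine when this is possible at no cost in privacy. For all symmetric matrices, we also determine the cost up to polylogarithmic factors.

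### 1.1 Related work

Ghosh, Roughgarden and Sundararajan [12] proved that the geometric mechanism is universally optimal for a counting query with monotone losses. Brenner and Nissim [6] showed that this fails for richer queries. Fernandes et al. [11] extended the negative results to metric privacy [8], which includes geo-indistinguishability [2]. In the local model, binary randomized response dominates all $\varepsilon$-LDP channels on two symbols [14], and [1] gives the asymmetric version. For more symbols, the maximal channels form a polytope [14, 17]. A recent paper [23] shows that a single $\varepsilon$-LDP release loses, in the worst case, a fraction $1-1/(2^{k-1}-1)$ of the value of a release tailored to the decision. Other work on context-aware models treats a fixed task, such as range counting [21] or distribution estimation [22].

There is a parallel with joint measurability in general probabilistic theories. All measurements are compatible exactly when the state space is a simplex [18], and the converse in Theorem 1 uses this principle. For centrally symmetric theories, the noise needed to make all binary measurements compatible is governed by a 1-summing constant [5]. Our Theorem 3 bounds that constant for all transportation cost spaces. To our knowledge, neither this bound nor the order of the privacy factor needed for universality was previously known.

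### 1.2 Our contributions

Theorem 1 gives a graph condition that decides, for every $E$, whether a universally optimal scheme exists. Asymmetric matrices can satisfy it on connected domains of any size.

Our main result, Theorem 2, concerns the price of universality $D(E)$. For every symmetric $E$,
$$\tfrac18\sqrt{V(E)}\le D(E)\le O(\log^4 k)\sqrt{V(E)},$$
where $\ln V(E)$ is the conditional collision entropy that $E$ guarantees. The logarithmic factor becomes a constant for metrics of bounded growth. The table lists consequences of this result and of Theorem 4.

| Privacy matrix | $D(E)$ |
|---|---|
| Any symmetric matrix with entries at most 1 | $\Theta(\sqrt k)$ |
| Block-structured, block sizes $k_j$, $\varepsilon\le1$ | $\Theta(\sqrt{\max_j k_j})$ |
| $\varepsilon\times$ Euclidean distance on a planar grid of side at least $1/\varepsilon\ge1$ | $\Theta(1/\varepsilon)$ |
| $\varepsilon\times$ Hamming distance on $\{0,1\}^m$ | $(1+1/\cosh\varepsilon)^{m/2}$, up to $O(m^4)$ |
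| High-low, $s$ sensitive symbols, $\varepsilon\le1$ | $\Theta(\sqrt s)$ |
| Transpose of high-low with $s=1$, $\varepsilon\le1$ | $2^{\Omega(k)}$ |

In the first three rows, any scheme that reports a symbol of the domain pays at least the square of the optimal price, up to a constant.

### 1.3 Organization

Section 2 defines universality and Section 3 treats exact optimality. Sections 4 and 5 treat symmetric and asymmetric matrices. Section 6 works out examples and Section 7 concludes. Deferred proofs are in the appendices.

## 2 Preliminaries

The domain $\mathcal X$ has $k\ge2$ symbols. A scheme, or channel, $Q(y\mid x)$ has a finite output alphabet, and its *columns* are the functions $Q(y\mid\cdot)$. The letter $C$ denotes absolute constants.

**Definition 1** ([1]). Let $E=(\varepsilon_{x,x'})$ have off-diagonal entries in $(0,\infty]$. A channel is $E$-LDP if $Q(y\mid x')\ge e^{-\varepsilon_{x,x'}}Q(y\mid x)$ for all $y$ and $x\ne x'$. These channels form the set $\mathcal Q_E$.

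Zero entries can be excluded because they force two rows to coincide, so that the two symbols can be merged. Let $d(x,x')$ be the length of a shortest directed path from $x$ to $x'$, with arc lengths given by $E$. A channel is $E$-LDP exactly when its columns lie in the cone
$$K_E=\{f\ge0:\ f(x')\ge e^{-d(x,x')}f(x)\text{ for all }x,x'\}.$$
Releasing independent outputs of two channels adds their privacy matrices.

We say that $Q$ *dominates* $W$, and write $Q\succeq W$, if $W(w\mid x)=\sum_yQ(y\mid x)T(w\mid y)$ for some channel $T$ [4]. Equivalently, $U(Q)\ge U(W)$ for every utility $U$ obeying the data processing inequality. For the reverse implication, take $U(Q)=\mathbf 1\{Q\succeq W\}$.

**Definition 2.** For $D\ge1$, a scheme $Q\in\mathcal Q_E$ is *$D$-universal* if it dominates every $W\in\mathcal Q_{E/D}$. The *price of universality* $D(E)$ is the infimum of the $D$ for which such a scheme exists.

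Universality also removes sequential interaction. Suppose each user speaks once, through a channel in $\mathcal Q_{E/D}$ chosen from the earlier messages. A server holding one $D$-universal report per user can apply the corresponding maps $T$ in turn. This reproduces the law of the transcript exactly, on every dataset.

## 3 Exact Universal Optimality

Say that $x$ *covers* $a\neq x$ if $d(a,x)$ is finite and $d(a,x)<d(a,z)+d(z,x)$ for all $z\notin\{a,x\}$. Let $\Gamma(x)$ be the set of symbols covered by $x$. Every finite distance is the length of a path of covering pairs, so their constraints imply all the others.

Define the *stopped walk* $G$ as follows. Start at the input. From $x$, move to $a\in\Gamma(x)$ with probability
$$M(x,a)=e^{-d(a,x)}/|\Gamma(x)|.$$
With the remaining probability $\sigma(x)>0$, stop and report $x$.

**Theorem 1.** For every $E$, the walk $G$ dominates every $E$-LDP channel, and
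$$G(\cdot\mid a)\le|\Gamma(x)|\,e^{d(a,x)}\,G(\cdot\mid x)\qquad\text{for } a\in\Gamma(x).\tag{1}$$
A 1-universal scheme exists if and only if every symbol covers at most one other symbol. In that case $G$ is 1-universal.

*Proof.* Write channels as matrices with rows indexed by inputs. Conditioning on the first step gives $G=\operatorname{diag}(\sigma)+MG$. This proves (1) and shows that $G^{-1}=\operatorname{diag}(\sigma)^{-1}(I-M)$.

Every $f\in K_E$ satisfies $f\ge Mf$, so $G^{-1}f\ge0$. Also $G^{-1}\mathbf 1=\mathbf 1$. Hence $T=G^{-1}W$ is a channel for every $W\in\mathcal Q_E$, and $W=GT$. If $|\Gamma(x)|\le1$ for all $x$, then (1) gives $G\in\mathcal Q_E$. The converse is in Appendix A. ∎

For $k=2$, the walk is the scheme of [1, Theorem 2]. The condition also holds for directed cycles, and for any hierarchy in which each symbol provides cover for its parent. For symmetric $E$, it holds only when all connected components have at most two symbols.

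In general the walk exceeds the budget of a covering pair by at most $\ln|\Gamma(x)|$. With equal budgets, this is asymptotically necessary at low privacy. The proof is in Appendix C.

**Proposition 1.** Suppose all covering pairs have distance $\varepsilon>\ln(k+1)$, and let $Q$ dominate every channel in $\mathcal Q_E$. If $Q(\cdot\mid a)\le e^{\varepsilon'}Q(\cdot\mid x)$ for all $a\in\Gamma(x)\ne\emptyset$, then
$$\varepsilon'\ge\varepsilon+\ln|\Gamma(x)|+\ln\big(1-(k+1)e^{-\varepsilon}\big).$$

## 4 Universality under Symmetric Matrices

In this section $E$ is symmetric, so $d$ is a metric, possibly with infinite values. Write $B(x,r)$ for closed balls and $N=\max_x|B(x,1)|$.

**Definition 3.** The *crowd size* of $E$ is $V(E)=\kappa^{-2}$, where
$$\kappa=\sup_{Q\in\mathcal Q_E}\ \min_p\ \sum_y\Big(\sum_xp_x^2\,Q(y\mid x)^2\Big)^{1/2}$$
and $p$ ranges over priors on $\mathcal X$.

The sum is the expected Euclidean norm of the posterior. It equals $v^{-1/2}$ if the posterior is always uniform on $v$ symbols. Thus $1\le V\le k$, and $\ln V$ is the minimax value of Arimoto's conditional entropy of order two [3]. The minimax theorem, applied for fixed $Q$, gives
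$$\kappa=\sup_{Q\in\mathcal Q_E}\ \max_{u_y\ge0,\ \|u_y\|_2\le1}\ \min_x\ \sum_yQ(y\mid x)\,u_y(x).\tag{2}$$

Call a set *separated* if its pairwise distances exceed 1. The *growth* $\gamma$ is the least number $\gamma\ge1$ such that every separated subset of a ball of radius $r$ has at most $e^{\gamma+\sqrt r}$ points, for all finite $r$. We always have $\gamma\le\max\{1,\ln k\}$. In a normed space of fixed dimension, $\gamma=O(1)$ by a volume bound.

**Theorem 2.** For every symmetric $E$,
$$\tfrac18\sqrt{V(E)}\le D(E)\le C\gamma^4\sqrt{V(E)}.$$
The upper bound is attained by a scheme with $O(k^2\log k)$ outputs and no shared randomness. Every $D$-universal scheme with at most $k$ outputs has $D\ge N/(8e)$.

### 4.1 Achievability using random Lipschitz functions

The report has three parts. Most of the budget goes to a channel that nearly attains (2). One extra bit then allows unbiased estimation of every bounded Lipschitz function. Finally, a coarse location lets us turn these estimates into probabilities.

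Announcing the connected component costs no privacy, and restricting to a component increases neither $V$ nor $\gamma$. So we assume that $d$ is finite. Write $\|h\|=\|h\|_\infty+\operatorname{Lip}(h)$.

A finitely supported random vector $F$ *represents $h$ at cost $b$* if $h=\mathbb E[\phi(F)F]$ for some $\phi$ with $|\phi|\le b$. It is *symmetric* if $F$ and $-F$ have the same law. Theorem 3 and Lemmas 1–4 are proved in Appendix B.

**Lemma 1.** If independent symmetric vectors $F_i$ represent $h_i$ at costs $b_i$, then $\sum_iF_i$ represents $\sum_ih_i$ at cost $(2\sum_ib_i^2)^{1/2}$.

**Theorem 3.** Every $n$-point metric space has a symmetric random 1-Lipschitz function that represents, modulo constants, every 1-Lipschitz function at cost $C\sqrt n$.

**Lemma 2.** For each nonempty $S\subseteq\mathcal X$, there is a symmetric random function $F_S$, supported on $S$ and with $\|F_S\|\le1$, that represents every $h$ supported on $S$ at cost $C\sqrt{|S|}\,\|h\|$.

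Fix a maximal separated set $Z$, so that every symbol is within distance 1 of $Z$. Put $L(\beta)=4\gamma/\beta+16/\beta^2$.

**Lemma 3.** (a) For $0<\beta\le1$ and every $x$,
$$\sum_{z\in Z:\ d(x,z)>L(\beta)}e^{-\beta d(x,z)}\le10^{-3}.$$
(b) There is a random partition $\Pi$ of $\mathcal X$ into sets of diameter at most 4, such that each ball of radius $1/(16\gamma)$ lies inside one part with probability at least $1/2$.

Set $\delta=1/(L(1/2)+1)=\Theta(1/\gamma)$. The next lemma frees a $\delta$ fraction of the budget.

**Lemma 4.** There are $R\in\mathcal Q_{(1-\delta)E}$ and vectors $u_y\ge0$ with $\|u_y\|_2\le1$ such that $\sum_yR(y\mid x)u_y(x)\ge\kappa/12$ for all $x$.

**Proposition 2.** There are $Q_0\in\mathcal Q_{(1-\delta/2)E}$ with $O(k\log k)$ outputs and $b=C\gamma^2\sqrt V$ with the following property. For every $h:\mathcal X\to\mathbb R$, some $\hat h$ with $|\hat h|\le b\|h\|$ satisfies $\sum_yQ_0(y\mid x)\hat h(y)=h(x)$ for all $x$.

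*Proof.* Draw $\Pi$. Then draw independent functions $F_S$ for $S\in\Pi$, and let $F=\sum_SF_S$. The supports are disjoint, so $\|F\|_\infty\le1$ and $\operatorname{Lip}(F)\le2$. On input $x$, independently draw $Y\sim R(\cdot\mid x)$ and a sign $\xi$ with mean $\eta F(x)$, where $\eta=\delta/8$. Release $(\Pi,F,Y,\xi)$. The functions $\ln(1\pm\eta F)$ are $4\eta$-Lipschitz, so this channel is $(1-\delta/2)E$-LDP.

For a part $S$, define
$$\bar u_y(S)=\frac1{|S|}\sum_{x\in S}u_y(x),\qquad m_S(x)=\sum_yR(y\mid x)\,\bar u_y(S).$$
By Cauchy–Schwarz, $\sum_{S\in\Pi}|S|\bar u_y(S)^2\le1$. Since $S$ has diameter at most 4, Lemma 4 gives $m_S\ge m_0:=e^{-4}\kappa/12$ on $S$. Moreover, $\ln m_S$ is 1-Lipschitz on $\mathcal X$. Hence $\min\{1,m_0/m_S\}$ is 1-Lipschitz, and it equals $m_0/m_S$ on $S$.

Let
$$\chi_S(x)=\min\{1,16\gamma\,d(x,\mathcal X\setminus S)\},\qquad\bar\chi=\mathbb E\sum_{S\in\Pi}\chi_S,\qquad h_S=\frac{\chi_S\,h}{\bar\chi\,m_S}.$$
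Both $\chi_S$ and $\bar\chi$ are $O(\gamma)$-Lipschitz, and $1/2\le\bar\chi\le1$ by Lemma 3(b). The function $h_S$ is supported on $S$, and the product rule gives $\|h_S\|\le C\gamma\|h\|/\kappa$.

Condition on $\Pi$ and $Y=y$. By Lemmas 1 and 2, $F$ represents $\sum_S\bar u_y(S)h_S$ with a coefficient $\phi_{\Pi,y}$ bounded by
$$C\Big(\sum_{S\in\Pi}|S|\,\bar u_y(S)^2\|h_S\|^2\Big)^{1/2}\le C\gamma\|h\|/\kappa.$$
Take $\hat h=\xi\,\phi_{\Pi,Y}(F)/\eta$. It is bounded by $C\gamma^2\|h\|/\kappa$. Its expectation on input $x$ is
$$\mathbb E\sum_{S\in\Pi}m_S(x)h_S(x)=h(x).$$
Appendix B.6 reduces the number of outputs to $O(k\log k)$, at the cost of a factor 6 in $b$. ∎

**The universal scheme.** Let $\beta=\delta/4$, and define a channel with outputs in $Z$ by
$$J(z\mid x)=\frac{e^{-\beta d(x,z)}}{\sum_{z'\in Z}e^{-\beta d(x,z')}}.\tag{3}$$
It is $2\beta E$-LDP. Our scheme $Q^*$ releases independent outputs $z$ of $J$ and $y$ of $Q_0$. It is $E$-LDP and has $O(k^2\log k)$ outputs. The next proposition completes the upper bound in Theorem 2.

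**Proposition 3.** $Q^*$ is $C\gamma^4\sqrt V$-universal.

*Proof.* Put $L=L(\beta/2)=O(\gamma^2)$ and let $t\le1/L$. The denominator in (3) is at least $1/e$, and $1/L\le\beta/2$. Lemma 3(a) therefore gives
$$\sum_{z:\ d(x,z)>L}J(z\mid x)\le\tfrac12,\qquad\sum_zJ(z\mid x)e^{d(x,z)/L}\le3.\tag{4}$$
Let $f\in K_{tE}$. By convexity, $e^{tr}-1\le tL(e^{r/L}-1)$ for $r\geq 0$, so
$$\sum_zJ(z\mid x)\,|f(z)-f(x)|\le2tLf(x).\tag{5}$$

Let $g_f(x)=f(x)-\sum_zJ(z\mid x)f(z)$ be the error made by using $z$ in place of $x$. Then $|g_f|\le2tLf$, and
$$g_f(x')-g_f(x)=f(x')-f(x)-\sum_z\big(J(z\mid x')-J(z\mid x)\big)\big(f(z)-f(x)\big).$$
If $d(x,x')\le1$, then $|J(z\mid x')-J(z\mid x)|\le2d(x,x')J(z\mid x)$. For such pairs, (5) yields
$$|g_f(x')-g_f(x)|\le6tLf(x)\,d(x,x').\tag{6}$$

We now divide this error among the nearby values of $z$. Let
$$\tau_z(x)=\min\{1,(L+1-d(x,z))_+\},\qquad\bar\tau(x)=\sum_zJ(z\mid x)\tau_z(x),\qquad h_{z,f}=\frac{\tau_z\,g_f}{\bar\tau}.$$
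By (4), $1/2\le\bar\tau\le1$. The rows of $J$ at $x$ and $x'$ are within total variation $d(x,x')$, so $\bar\tau$ is 2-Lipschitz. On $B(z,L+2)$ we have $f\le e^2f(z)$. Using (6) for pairs at distance at most 1, and the supremum bound for all other pairs, we obtain
$$\|h_{z,f}\|\le CtLf(z).\tag{7}$$
The map $f\mapsto h_{z,f}$ is linear and sends $\mathbf 1$ to zero. By construction,
$$\sum_zJ(z\mid x)\big(f(z)+h_{z,f}(x)\big)=f(x).\tag{8}$$

Take $t=1/(C'bL)$ for a large absolute constant $C'$, and let $W\in\mathcal Q_{tE}$ have columns $f_w$. By (7) and Proposition 2, each $h_{z,f_w}$ has an unbiased estimator with $|\hat h_{z,w}|\le f_w(z)/2$. Define
$$T(w\mid z,y)=f_w(z)\Big(1-\sum_{w'}\hat h_{z,w'}(y)\Big)+\hat h_{z,w}(y).$$
Since $\sum_wf_w=\mathbf 1$, these numbers sum to one over $w$. They are nonnegative because the expression in parentheses is at least $1/2$.

Given $x$ and $z$, the inner sum has mean $h_{z,\mathbf 1}(x)=0$. So $T(w\mid z,y)$ has mean $f_w(z)+h_{z,f_w}(x)$. By (8), averaging over $z$ gives exactly $W(w\mid x)$. Finally, $1/t=O(\gamma^4\sqrt V)$. ∎

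### 4.2 Lower bound

Let $Q$ be $D$-universal, and put $r_x=\min\{1,\min_{x'\ne x}d(x,x')\}$. For $\omega\in\{\pm1\}^{\mathcal X}$, let $g_\omega(x)=\omega_xr_x/(4D)$. Then $|g_\omega|\le1/4$ and $\operatorname{Lip}(g_\omega)\le1/(2D)$. Hence the binary channel with columns $(1\pm g_\omega)/2$ is $(E/D)$-LDP. Since $Q$ dominates it, there is $\phi_\omega$ with values in $[-1,1]$ such that
$$\sum_yQ(y\mid x)\phi_\omega(y)=g_\omega(x).$$

Let $v_y(x)=\mathbb E[\omega_x\phi_\omega(y)]$, with $\omega$ uniform. Bessel's inequality gives $\|v_y\|_2\le1$, and
$$\sum_yQ(y\mid x')\,v_y(x)=\frac{r_x}{4D}\,\mathbf 1\{x'=x\}.\tag{9}$$
We claim that, for every $x$,
$$\sum_yQ(y\mid x)\,|v_y(x)|\ge\frac1{8D}.\tag{10}$$
If $r_x=1$, this follows from (9) directly. Otherwise let $x'$ be a nearest neighbor of $x$. Subtract the equations (9) for inputs $x$ and $x'$, and use $|Q(y\mid x)-Q(y\mid x')|\le2r_xQ(y\mid x)$. This proves (10). Taking $u_y=|v_y|$ in (2) gives $\kappa\ge1/(8D)$, as required.

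Now suppose $Q$ has at most $k$ outputs. The functions $g_\omega$ span $\mathbb R^{\mathcal X}$, so $Q$ is invertible and $\phi_\omega$ is linear in $\omega$. Thus $\phi_\omega(y)=\sum_x\omega_xv_y(x)$, which forces $\|v_y\|_1\le1$. Sum (10) over a ball $B(x_0,1)$ with $N$ points, on which $Q(y\mid x)\le eQ(y\mid x_0)$. We obtain $N/(8D)\le e$. This completes the proof of Theorem 2. ∎

## 5 Universality under Asymmetric Matrices

In the high-low model of [1], $\varepsilon_{x,x'}=\varepsilon$ when $x$ belongs to a sensitive set $A$, and $\varepsilon_{x,x'}=\infty$ otherwise. With one sensitive symbol, its price is 1 by Theorem 1. Transposing that matrix makes the price exponential, so Theorem 2 cannot hold without symmetry.

**Theorem 4.** Let $0<\varepsilon\le1$.

(a) The high-low matrix with $s\ge1$ sensitive symbols has $D(E)=\Theta(\sqrt s)$.

(b) Let $k\ge3$ and fix $o\in\mathcal X$. If $\varepsilon_{a,o}=\varepsilon$ for all $a\ne o$ and all other off-diagonal entries are infinite, then
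$$D(E)\ge\frac1{8e}\,2^{\lfloor(k-1)/2\rfloor/(2e)}.$$

*Proof of (a).* By Corollary 1 below, classical LDP on $A$ has price $\Theta(\sqrt s)$ at every budget at most 1. Fix $a_0\in A$. An LDP channel on $A$ extends to a high-low channel with the same budget by giving all other symbols the row of $a_0$. A universal high-low scheme therefore restricts to a universal scheme on $A$. This gives the lower bound.

For the upper bound, let $Q_A$ be $D_A$-universal for $(\varepsilon/2)$-LDP on $A$, with $D_A=O(\sqrt s)$. Sensitive users apply $Q_A$. A user with $x\notin A$ samples from $Q_A(\cdot\mid a_0)$ with probability $e^{-\varepsilon/2}$, and otherwise reveals $x$ in a separate alphabet. This scheme is $E$-LDP.

Given $W\in\mathcal Q_{E/(2D_A)}$, process the outputs of $Q_A$ so as to simulate $W$ on $A$. When $x$ is revealed, sample from
$$\frac{W(\cdot\mid x)-e^{-\varepsilon/2}W(\cdot\mid a_0)}{1-e^{-\varepsilon/2}},$$
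which is a distribution by the privacy of $W$. The result has law $W(\cdot\mid x)$ for every input. ∎

Part (b) is proved in Appendix C.

## 6 Examples

**Corollary 1.** For symmetric $E$, we have $N/e^2\le V\le Ce^{2\gamma}N$. In particular, $D(E)=\Theta(\sqrt N)$ when $\gamma=O(1)$.

*Proof.* Average the sum in (2) over a ball $B(x_0,1)$ with $N$ points. Privacy and Cauchy–Schwarz give $\kappa\le e/\sqrt N$.

Conversely, use (3) with $\beta=1/2$ in each component, and take $u_z=\mathbf 1_{B(z,1)}/\sqrt N$. The denominator in (3) is at most $\int_0^\infty\frac12e^{-r/2}e^{\gamma+\sqrt r}dr\le Ce^\gamma$. Every $x$ is within distance 1 of $Z$, so $\kappa\ge e^{-\gamma}/(C\sqrt N)$. ∎

**Bounded entries and blocks.** If all entries are at most 1, then $\gamma=1$ and $N=k$. In the block-structured model, entries equal $\varepsilon\le1$ within blocks $\mathcal X_j$ of size $k_j$ and are infinite across blocks. There $\gamma=1$ and $N=\max_jk_j$.

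Universality loses only a constant for distribution estimation in this model. Use a $D_j$-universal scheme in block $j$, with $D_j=O(\sqrt{k_j})$. By (9), averaging $4D_jv_Y(x)/r_x$ over $n$ i.i.d. users estimates $p_x$ without bias, where reports from other blocks contribute zero. The variances in block $j$ sum to $O(k_j\,p(\mathcal X_j)/(n\varepsilon^2))$. By Cauchy–Schwarz, $O(\sum_jk_j^2/(\alpha^2\varepsilon^2))$ users suffice for total variation error $\alpha$. This is the rate in [1, Theorem 4].

**Geolocation.** Let $d(x,x')=\varepsilon\|x-x'\|_2$ on any finite planar set. Then $\gamma=O(1)$, and $N$ is the largest number of locations within distance $1/\varepsilon$ of one location. On a large unit grid with $\varepsilon\le1$, we get $D(E)=\Theta(1/\varepsilon)$. Thus one report with parameter $\Theta(\sqrt{\varepsilon_0})$ can replace every report with a small parameter $\varepsilon_0$, and this order is optimal.

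**Per-attribute privacy.** Let $d$ be $\varepsilon$ times Hamming distance on $\{0,1\}^m$. This is also central differential privacy for a database of $m$ bits. Put $\kappa_1=\sqrt{1+e^{2\varepsilon}}/(1+e^\varepsilon)$. Every $f\in K_E$ satisfies $\|f\|_2\le\kappa_1^m\|f\|_1$. This follows by induction, because the masses of $f$ on two opposite half-cubes differ by a factor of at most $e^\varepsilon$.

The uniform prior therefore gives $\kappa\le\kappa_1^m$. Coordinatewise randomized response attains this value in (2), with $u_y=Q(y\mid\cdot)/\kappa_1^m$. Hence $V=(1+1/\cosh\varepsilon)^m$, and $\gamma\le m$.

**Some dependence on growth is necessary.** Consider classical LDP with $e^\varepsilon=k-1\ge2$. Randomized response shows that $V\le4$. Every column has $\|f\|_\infty\le\|f\|_1/2$, so $\kappa\le1/\sqrt2$. Repeating Section 4.2 with $g_\omega=\tanh(\varepsilon/2D)\,\omega$ gives $\kappa\ge\tanh(\varepsilon/2D)$. Therefore $D(E)\ge\frac12\ln(k-1)$.

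## 7 Conclusion

A universally optimal scheme exists exactly when each symbol covers at most one other. For symmetric matrices, the price of universality is the square root of the crowd size, up to a polylogarithmic factor. The best power of the logarithm lies between 1 and 4 and remains open, as does a formula for general asymmetric matrices. Our absolute constants are large, and we make no claim about the time needed to construct the scheme or its post-processing maps.

## Appendix A: Proof of the Converse in Theorem 1

We count the facets of $K_E$, and then show that a 1-universal scheme forces their number to be $k$.

Consider the inequalities $f(x)\ge e^{-d(a,x)}f(a)$ for $a\in\Gamma(x)$, together with $f(x)\ge0$ for each $x$ with $\Gamma(x)=\emptyset$. They imply $f\ge0$, since a negative minimum at $x$ would violate an inequality indexed by $x$. Hence they define $K_E$. The vector $\mathbf 1$ satisfies them strictly, so it is an interior point.

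No inequality is redundant. If $\Gamma(x)=\emptyset$, then $-\mathbf 1_{\{x\}}$ violates only $f(x)\ge0$. For $a\in\Gamma(x)$, let $d'$ be the path distance along covering pairs after deleting the arc $(a,x)$. Then $d'(a,x)>d(a,x)$, and $e^{-d'(a,\cdot)}$ violates only the inequality for that arc. So $K_E$ has exactly $\sum_x\max\{1,|\Gamma(x)|\}$ facets.

Let $v_1,\dots,v_m$ generate the distinct extreme rays of $K_E$. Each solution $w\ge0$ of $\sum_iw_iv_i=\mathbf 1$ defines a channel $W_w\in\mathcal Q_E$ with columns $w_iv_i$. Suppose $Q$ is 1-universal. Splitting its columns along extreme rays and merging proportional columns gives a solution $q$ with $W_q\succeq Q$.

Then $W_q\succeq W_w$ for every solution $w$, so $w_iv_i=\sum_jT(i\mid j)q_jv_j$ for some channel $T$. Extremality gives $w_i\le q_i$. Since $\sum_i(q_i-w_i)v_i=0$, we conclude that $w=q$.

Because $\mathbf 1$ is interior, some solution has all coordinates positive. Uniqueness then forces the $v_i$ to be linearly independent. Thus $K_E$ is simplicial and has $k$ facets, so $|\Gamma(x)|\le1$ for all $x$. ∎

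## Appendix B: Upper Bound Proofs

We use two elementary facts.

**Duality.** For vectors $v_i$, one can write $h=\sum_i\phi_iv_i$ with all $|\phi_i|\le b$ if and only if $|\langle h,\mu\rangle|\le b\sum_i|\langle v_i,\mu\rangle|$ for every linear functional $\mu$. This is the separating hyperplane theorem. In particular, $F$ represents $h$ at cost $b$ exactly when $|\langle h,\mu\rangle|\le b\,\mathbb E|\langle F,\mu\rangle|$ for all $\mu$.

**Completion.** If $E$ is symmetric, $f\in K_E$ and $f\le1/2$, then $1-f\in K_E$. Indeed,
$$f(x')-f(x)\le(e^{d(x,x')}-1)f(x)\le(e^{d(x,x')}-1)(1-f(x')).$$
So columns in $K_E$ whose sum is at most $1/2$ can be completed to an $E$-LDP channel with one extra output.

### B.1 Proof of Lemma 1

Let $X_i=\langle F_i,\mu\rangle$. Symmetry, Khintchine's inequality with constant $\sqrt2$ [13], and Jensen's inequality give
$$\sqrt2\,\mathbb E\Big|\sum_iX_i\Big|\ge\mathbb E\Big(\sum_iX_i^2\Big)^{1/2}\ge\Big(\sum_i(\mathbb E|X_i|)^2\Big)^{1/2}.$$
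Also $|\langle\sum_ih_i,\mu\rangle|\le\sum_ib_i\,\mathbb E|X_i|$. Apply Cauchy–Schwarz and duality. ∎

### B.2 Proof of Theorem 3

We split a function into a part determined by a small fraction of the points and $n$ parts of bounded support. The splitting uses a Whitney-type partition of unity, as in the theory of Lipschitz extension [10, 15].

A normed space of dimension $m$ has an Auerbach basis: unit vectors $e_1,\dots,e_m$ whose coordinate functionals have norm one. A uniform element of $\{\pm e_i\}$ therefore represents every vector of the unit ball at cost $m$.

Set $q=26$ and $\ell=2^q$, so that $200q\le\sqrt\ell$. We prove the bound $C_0\sqrt n$, with $C_0=600q\ell^2$, by induction on $n$. An Auerbach basis handles $n\le\ell$. Assume $n>\ell$.

**A small subset.** Let $\rho(x)>0$ be the least radius with $|B(x,\rho(x))|\ge\ell$. The function $\rho$ is 1-Lipschitz, and the open ball of radius $\rho(x)$ about $x$ has fewer than $\ell$ points. Scan the points in order of increasing $\rho$, and keep $z$ if $B(z,\rho(z))$ is disjoint from the balls already kept. The kept set $U$ has at most $n/\ell$ points. Every $z$ has some $a_z\in U$ with $d(z,a_z)\le2\rho(z)$.

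**A partition of unity.** For every point $z$, put
$$c_z(x)=\big(\rho(x)/2-d(x,z)\big)_+,\qquad\psi_z(x)=\frac{c_z(x)^q}{\sum_{z'}c_{z'}(x)^q}.$$
If $\psi_z(x)>0$, then $d(x,z)<\rho(x)/2$. Since $\rho$ is 1-Lipschitz, this implies
$$d(x,z)<\rho(z),\qquad\rho(z)\le\tfrac32\rho(x),\qquad d(x,a_z)\le4\rho(x).\tag{11}$$
So each support has fewer than $\ell$ points, and each point lies in fewer than $\ell$ supports.

Fix $x,x'$. Write $r=d(x,x')$ and $\bar\rho=\max\{\rho(x),\rho(x')\}$. Let $\lambda$ be the larger of the $q$-norms of $(c_z(x))_z$ and $(c_z(x'))_z$. Since $c_x(x)=\rho(x)/2$, we have $\lambda\ge\bar\rho/2$. Each $c_z$ is $\frac32$-Lipschitz. Hölder's inequality and $\ell^{1/q}=2$ give
$$\sum_z|c_z(x)^q-c_z(x')^q|\le\tfrac32qr\sum_z\big(c_z(x)^{q-1}+c_z(x')^{q-1}\big)\le6qr\lambda^{q-1}.$$
In any norm, the normalizations of two nonzero vectors $v,v'$ are within distance $2\|v-v'\|/\max\{\|v\|,\|v'\|\}$. Hence
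$$\sum_z|\psi_z(x)-\psi_z(x')|\le24qr/\bar\rho.\tag{12}$$

**The splitting.** For a 1-Lipschitz function $g$, write
$$g=Pg+\sum_zg_z,\qquad Pg=\sum_zg(a_z)\psi_z,\qquad g_z=\psi_z\cdot(g-g(a_z)).$$
Suppose $\psi_z(x)\ge\psi_z(x')$, exchanging the two points otherwise. Then
$$g_z(x)-g_z(x')=(\psi_z(x)-\psi_z(x'))(g(x)-g(a_z))+\psi_z(x')(g(x)-g(x')).$$
By (11), this is at most $4\bar\rho\,|\psi_z(x)-\psi_z(x')|+r\min\{\psi_z(x),\psi_z(x')\}$ in absolute value. Summing and using (12) gives $\sum_z|g_z(x)-g_z(x')|\le(96q+1)r$. Thus $Pg$ and every $g_z$ are $100q$-Lipschitz.

The map $P$ is linear, preserves constants, and depends only on $g|_U$. Every 1-Lipschitz function on $U$ has a 1-Lipschitz extension, so $P$ sends it to a $100q$-Lipschitz function.

**The random function.** Let $F_U$ be given by the induction hypothesis on $U$. Then $F'=PF_U/(100q)$ is 1-Lipschitz. It represents $Pg$, modulo constants, at cost
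$$100qC_0\sqrt{n/\ell}\le\tfrac12C_0\sqrt n.$$

The functions supported on the support of $\psi_z$ form a space of dimension less than $\ell$, on which $\operatorname{Lip}$ is a norm. Choose independent Auerbach random functions $F_z$ in these spaces. Each $F_z$ represents $g_z$ at cost $100q\ell$. By the overlap bound, $F''=\sum_zF_z/(2\ell)$ is 1-Lipschitz. By Lemma 1, it represents $\sum_zg_z$ at cost
$$2\ell\cdot\sqrt{2n}\cdot100q\ell\le\tfrac12C_0\sqrt n.$$
Choose between $F'$ and $F''$ with a fair coin. The result is symmetric, does not depend on $g$, and represents $g$ at cost $C_0\sqrt n$. ∎

### B.3 Proof of Lemma 2

For $x\in S$, let $w(x)=\min\{1,d(x,\mathcal X\setminus S)\}$. Adjoin a point $o$ to $S$ and set
$$d'(x,o)=w(x),\qquad d'(x,x')=\min\{d(x,x'),w(x)+w(x')\}.$$
This is a metric because $w$ is positive and 1-Lipschitz. A function vanishing at $o$ is 1-Lipschitz for $d'$ exactly when its extension by zero to $\mathcal X$ is 1-Lipschitz and bounded by 1. Apply Theorem 3 to $S\cup\{o\}$, subtract the value at $o$, and divide by 2. ∎

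### B.4 Proof of Lemma 3

(a) For $r\ge L(\beta)$ we have $\gamma+\sqrt r\le\beta r/2$. Writing $e^{-\beta d}=\int_d^\infty\beta e^{-\beta r}dr$, we bound the sum by
$$\int_{L(\beta)}^\infty\beta e^{-\beta r}e^{\gamma+\sqrt r}\,dr\le2e^{-\beta L(\beta)/2}\le2e^{-8}<10^{-3}.$$

(b) We use the partition of [7]. Order $Z$ at random and draw $\lambda$ uniformly from $[1,2]$. Assign each point to the first center within distance $\lambda$.

Fix $x$, put $r=1/(16\gamma)$, and list $Z\cap B(x,3)$ as $z_1,z_2,\dots$ by increasing distance from $x$. The list has at most $e^{\gamma+2}$ entries. If $B(x,r)$ is split, then the first center in the random order that lies within $\lambda+r$ of $x$ is some $z_j$ with $|d(x,z_j)-\lambda|\le r$. That center must precede $z_1,\dots,z_{j-1}$. So the probability of a split is at most $\sum_j2r/j\le2r(\gamma+3)\le1/2$. ∎

### B.5 Proof of Lemma 4

Choose $R_0\in\mathcal Q_E$ and vectors $u_y$ that attain at least $\kappa/2$ in (2). Let
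$$f_y(x)=\max_{x'}R_0(y\mid x')\,e^{-(1-\delta)d(x,x')}.$$
Then $f_y\in K_{(1-\delta)E}$ and $f_y\ge R_0(y\mid\cdot)$.

A term with $d(x,x')\le1/\delta$ is at most $eR_0(y\mid x)$. For any other term, choose $z\in Z$ within distance 1 of $x'$. Then $d(x,z)>L(1/2)$, and the term is at most $e^{3/2}R_0(y\mid z)e^{-d(x,z)/2}$. Summing over $y$ and using Lemma 3(a),
$$\sum_yf_y(x)\le e+10^{-3}e^{3/2}<3.$$
Complete the columns $f_y/6$ to a channel $R$, and set $u=0$ on the extra output. ∎

### B.6 Reducing the number of outputs

We use the following theorem [19, 9]. For any finite family $v_i\in\mathbb R^k$, there are weights $w_i\ge0$, of which $O(k\log k)$ are nonzero, such that for all $\mu$,
$$\tfrac12\sum_i|\langle v_i,\mu\rangle|\le\sum_iw_i|\langle v_i,\mu\rangle|\le\tfrac32\sum_i|\langle v_i,\mu\rangle|.$$
Apply it to the columns of the channel built in Proposition 2. Taking $\mu$ to be a coordinate vector gives $\sum_iw_iv_i\le3/2$ pointwise. So the columns $w_iv_i/3$ can be completed to a $(1-\delta/2)E$-LDP channel. By duality and the left inequality, it has the required estimators with $6b$ in place of $b$. ∎

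## Appendix C: Lower Bound Proofs

### C.1 Proof of Proposition 1

Let $W_0$ be the stopped walk that moves to each covered symbol with probability $e^{-\varepsilon}$. As in Theorem 1, $W_0\in\mathcal Q_E$. Also $W_0(a\mid a)\ge1-ke^{-\varepsilon}$. Let $W_1$ be binary $\varepsilon$-randomized response applied to $\mathbf 1\{X\ne x\}$, which is $E$-LDP as well.

Let $T_0$ and $T_1$ simulate these channels from $Q$. Since $T_0(a\mid y)T_1(1\mid y)\ge T_0(a\mid y)+T_1(1\mid y)-1$,
$$\begin{aligned}e^{-\varepsilon}\ge W_1(1\mid x)&\ge\sum_{a\in\Gamma(x)}\sum_yQ(y\mid x)T_0(a\mid y)T_1(1\mid y)\\&\ge e^{-\varepsilon'}\sum_{a\in\Gamma(x)}\big(W_0(a\mid a)+W_1(1\mid a)-1\big)\\&\ge e^{-\varepsilon'}|\Gamma(x)|\big(1-(k+1)e^{-\varepsilon}\big).\end{aligned}$$
Taking logarithms proves the claim. ∎

### C.2 Proof of Theorem 4(b)

Let $Q$ be $D$-universal. Put $m=k-1$, $j=\lfloor m/2\rfloor$ and $\theta=1-e^{-\varepsilon/D}\ge\varepsilon/(2D)$. Write $\nu=Q(\cdot\mid o)$ and $S_y=\{a\ne o:Q(y\mid a)>0\}$.

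For each $j$-element set $S\subseteq\mathcal X\setminus\{o\}$, the binary channel with columns $f=\theta\mathbf 1_{S\cup\{o\}}$ and $1-f$ is $(E/D)$-LDP. So $f=\sum_y\phi(y)Q(y\mid\cdot)$ for some $0\le\phi\le1$. Necessarily $S_y\subseteq S$ whenever $\phi(y)>0$. Evaluating at $o$, and then summing over $S$, gives
$$\sum_y\phi(y)\nu(y)=\theta,\qquad\theta j\le e\sum_y\phi(y)\nu(y)|S_y|.$$
Outputs with $|S_y|<j/(2e)$ contribute at most $\theta j/2$ to the last expression. The other contributing outputs have $|S_y|\le j$. Hence
$$\nu\{y:S_y\subseteq S,\ |S_y|\ge j/(2e)\}\ge\theta/(2e).\tag{13}$$

For each $a\ne o$, privacy gives $\nu\{y:a\in S_y\}\ge e^{-\varepsilon}$. So $\mathbb E_\nu[m-|S_y|]\le\varepsilon m$, and Markov's inequality gives $\nu\{|S_y|\le m/2\}\le2\varepsilon$.

A uniformly random $S$ contains $S_y$ with probability at most $2^{-|S_y|}$, and never contains it if $|S_y|>m/2$. Averaging (13) over $S$ yields
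$$\frac{\varepsilon}{4eD}\le\frac\theta{2e}\le2\varepsilon\cdot2^{-j/(2e)}.$$
Therefore $D\ge2^{j/(2e)}/(8e)$. ∎
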